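# Federated Learning over Noisy Links: A Short Proof of a Corrected Convergence Bound for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mu, Garg and Ratnarajah stated a convergence bound for federated learning (FL) with noisy uplink (UL) and downlink (DL), assuming smooth, strongly convex losses and stochastic gradients bounded in mean square. We show that this bound is false as stated, and prove a corrected version under the same assumptions on the losses and for the same learning rates. The proof is one inequality for the users' own models, followed by a scalar induction. It needs neither a recursion for the averaged model nor a mean-square drift lemma. The correction adds an initial condition and a term for the local steps, and measures the link noise per user. Three examples show that none of these changes can simply be undone. Under the two unstated hypotheses of the original proof, the original constant follows as the one-user case of our theorem. A supplementary argument shows that, when the rounds have bounded length, the original constant is also valid after sufficiently many steps without those hypotheses.**

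***Index Terms*—Convergence analysis, federated learning, local SGD, noisy links.**

## I. Introduction

In federated averaging [1], users run stochastic gradient descent (SGD) on their private data, and a base station (BS) periodically averages their models. In a wireless network, both the upload and the broadcast perturb these models. Mu, Garg and Ratnarajah [2] reduce a massive MIMO system to an additive noise model and analyze the resulting algorithm.

In the notation of Sections II and III, their main result [2, Theorem 3] concerns the learning rates $\eta_t=\beta_0/(t+\beta_1)$ with $\beta_0>1/\mu$ and $\beta_1>0$. It asserts that

$$\mathbb E F(\bar{\mathbf w}_T)-F^*\le \frac L2\cdot\frac{\nu}{T+\beta_1}\tag{1}$$

whenever

$$\nu\ge\frac{\beta_0^2C_t}{\beta_0\mu-1},\qquad C_t=\sum_k\alpha_k^2\sigma_k^2+G^2+\frac{W\sigma_{z,t+1}^2}{\eta_t^2}.\tag{2}$$

As in their proof, $T$ counts SGD steps, and a single $\nu$ must satisfy (2) at every step.

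That proof relies on two facts which its assumptions do not supply. Step (a) of [2, Appendix B] treats the average of the local gradients as the gradient at the averaged model. The induction in [2, Appendix C] needs $\nu\ge\beta_1\mathbb E\|\bar{\mathbf w}_0-\mathbf w^*\|^2$ in order to start. Section IV shows that (2) alone does not imply (1), so the statement has to be corrected before it can be proved.

### A. Earlier convergence proofs

The arguments closest to ours fall into three groups.

*1) Averaged model:* Stich [3], Li *et al.* [4] and Qu *et al.* [5] follow the virtual average $\bar{\mathbf w}_t$. Since gradients are not evaluated at that point, they combine a perturbed descent estimate, a variance bound and a mean-square bound on the drift $\mathbf w_t^k-\bar{\mathbf w}_t$. The descent estimate uses smoothness and small steps. Wei and Shen [6] extend this method to noisy UL and DL by introducing further virtual sequences.

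*2) Individual models:* The sum of the agents' squared distances to the optimum is a classical potential. Ram, Nedić and Veeravalli [7] use it together with a separate disagreement estimate. Qin, Etesami and Uribe [8] work with the users' individual progress when all users share a minimizer. Comparisons with single-machine SGD appear in [9] for identical data, and in [10] for convex losses of bounded heterogeneity. We take the potential from this line of work. We measure heterogeneity at the optimum as in [11], and bound the movement within a round by the sum of its step sizes as in [12].

*3) Scalar recursions:* Our induction is the standard one for strongly convex SGD [13]. The idea of bounding early iterates through strong convexity and the gradient bound appears in [14].

### B. Contributions

1) *Short proof:* In the recursion for the users' own errors, heterogeneity enters through a single term that is *linear* in the models. Only the means of the models matter in this term, so link noise drops out of it, and it vanishes after every broadcast. This observation replaces the drift analysis of [3]–[6] and gives the corrected bound (Theorem 2).

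2) *Original constant:* We obtain (1) with the constant (2) under the two unstated hypotheses of [2] (Corollary 3). For rounds of bounded length, we obtain it for all large $T$ without them (Proposition 4). Only this last, supplementary result uses a conventional drift estimate.

3) *Counterexamples:* One scalar example for each correction shows that it cannot be omitted.

Table I compares the ingredients of the proofs.

**TABLE I. Ingredients of convergence proofs for strongly convex losses**

| Work | Noisy links | Quantity followed | Mean-square drift lemma | Smoothness in the recursion | Small first step required |
|---|---|---|---|---|---|
| [3]–[5] | No | Virtual average | Yes | Yes | Yes |
| [6] | Yes | Several virtual sequences | Yes | Yes | Yes |
| [2] | Yes | Virtual average | Missing | No | No |
| Theorem 2 | Yes | Users' models | Not needed | No | No |

*Organization*

Section II describes the algorithm, and Section III states the results. Section IV gives the counterexamples, and Section V concludes. The appendices contain the proofs.

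*Notations*

Vectors are bold, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. A bar denotes the weighted average over users, as in $\bar{\mathbf w}_t=\sum_k\alpha_k\mathbf w_t^k$.

## II. System Model

There are $N$ users, with weights $\alpha_k\ge0$ summing to one and differentiable losses $F_k:\mathbb R^W\to\mathbb R$. The global loss $F=\sum_k\alpha_kF_k$ has minimizer $\mathbf w^*$ and minimum $F^*$. The rounds have deterministic lengths $S_1,S_2,\ldots$, so communication occurs at the times $\mathcal T=\{S_1,S_1+S_2,\ldots\}$. As in the analysis of [2], every user takes part in every round.

### A. Local training

The initial models $\mathbf w_0^k$ have finite second moments and a common mean. For example, they may be equal or identically distributed. At step $t$, user $k$ computes

$$\mathbf v_{t+1}^k=\mathbf w_t^k-\eta_t\mathbf g_t^k,$$

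where $\mathbf g_t^k$ is any stochastic gradient whose conditional mean, given the past, is $\nabla F_k(\mathbf w_t^k)$.

### B. Uploading, aggregation and downloading

We use the additive noise model of [2, Eqs. (6) and (10)]:

$$\mathbf w_{t+1}^k=\begin{cases}\mathbf v_{t+1}^k,&t+1\notin\mathcal T,\\ \bar{\mathbf v}_{t+1}+\mathbf z_{t+1}^k,&t+1\in\mathcal T.\end{cases}\tag{3}$$

Each link error has finite variance, and has mean zero given everything that precedes the transmission. Set $\mathbf z_t^k=\mathbf 0$ for $t\notin\mathcal T$, and define the averaged and per-user noise variances by

$$W\sigma_{z,t}^2=\mathbb E\|\bar{\mathbf z}_t\|^2,\qquad W\sigma_{u,t}^2=\sum_k\alpha_k\mathbb E\|\mathbf z_t^k\|^2.$$

Thus $\sigma_{z,t}^2$ is the quantity written $\sigma_z^2\delta_{t\in\mathcal T}$ in [2]. There, $\mathbf z_t^k$ is a common UL error plus an independent DL error for each user, with entrywise variances $\sigma_{UL}^2$ and $\sigma_{DL}^2$. In that case, for $t\in\mathcal T$,

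$$\sigma_{z,t}^2=\sigma_{UL}^2+\sum_k\alpha_k^2\,\sigma_{DL}^2,\qquad \sigma_{u,t}^2=\sigma_{UL}^2+\sigma_{DL}^2\le N\sigma_{z,t}^2.\tag{4}$$

## III. Convergence Analysis

### A. Assumptions on the losses

The assumptions of [2] are the following, for all $k$, $t$, $\mathbf v$ and $\mathbf w$, with $L,\mu,G>0$.

**Assumption 1** *(Smoothness).* $F_k(\mathbf v)\le F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\frac L2\|\mathbf v-\mathbf w\|^2$.

**Assumption 2** *(Strong convexity).* $F_k(\mathbf v)\ge F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\frac\mu2\|\mathbf v-\mathbf w\|^2$.

**Assumption 3** *(Variance).* $\mathbb E\|\mathbf g_t^k-\nabla F_k(\mathbf w_t^k)\|^2\le\sigma_k^2$.

**Assumption 4** *(Gradient bound along the iterates).* $\mathbb E\|\mathbf g_t^k\|^2\le G^2$.

Assumption 3 serves only to define $C_t$. None of our proofs uses it.

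### B. Corrected bound

We follow the users' error $U_t$, which by convexity dominates the error $\Delta_t$ of the averaged model:

$$U_t=\sum_k\alpha_k\mathbb E\|\mathbf w_t^k-\mathbf w^*\|^2\ \ge\ \Delta_t=\mathbb E\|\bar{\mathbf w}_t-\mathbf w^*\|^2.$$

Let $\tau_t$ be the largest element of $\mathcal T\cup\{0\}$ not exceeding $t$. Define

$$\zeta=\sum_k\alpha_k\|\nabla F_k(\mathbf w^*)\|,\qquad h_t=\sum_{s=\tau_t}^{t-1}\eta_s,\qquad B_t=G^2+\frac{2\zeta Gh_t}{\eta_t}+\frac{W\sigma_{u,t+1}^2}{\eta_t^2}.$$

**Lemma 1.** *Under Assumptions 2 and 4, for any positive deterministic learning rates and every $t\ge0$,*

$$U_{t+1}\le(1-2\mu\eta_t)\,U_t+\eta_t^2B_t.$$

*Proof:* See Appendix-A. ∎

This is the recursion of single-machine SGD with $B_t$ in place of $G^2$. Solving it gives the main result.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $\eta_t=\beta_0/(t+\beta_1)$ with $\beta_0>1/\mu$ and $\beta_1>0$. Fix $T\ge0$, and suppose that*

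$$\nu\ge\frac{\beta_0^2B_t}{\beta_0\mu-1}\qquad(0\le t\le T).\tag{5}$$

*If $\beta_1>\beta_0\mu+1$, suppose also that $\nu\ge\beta_1U_0$. Then*

$$\mathbb EF(\bar{\mathbf w}_T)-F^*\le\frac L2\,U_T\le\frac L2\cdot\frac{\nu}{T+\beta_1}.$$

*Proof:* See Appendix-B. ∎

If all $S_r\le S$, then $h_t/\eta_t\le(S-1)\bigl(1+(S-1)/\beta_1\bigr)$. If the noise variance is also $\mathcal O(\eta_t^2)$, one $\nu$ serves every $T$, and the error is $\mathcal O(1/T)$. Condition (2) requires the same noise scaling for $\nu$ to be independent of $T$, and this scaling also appears in [6].

*Remark:* Take perfect links, $S\ge2$ and $\beta_1\ge S-1$, and put $\Gamma=F^*-\sum_k\alpha_k\min F_k$. Smoothness gives $\zeta^2\le2L\Gamma$, so

$$B_t\le G^2+4(S-1)\zeta G\le4L\Gamma+3(S-1)^2G^2.$$

This is smaller than the constant $\sum_k\alpha_k^2\sigma_k^2+6L\Gamma+8(S-1)^2G^2$ of [4, Theorem 1]. Like (2), and unlike [5], our bound gives no linear speedup in $N$.

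### C. Recovering the original constant

In this subsection, Assumptions 1–4 hold and the learning rates are those of Theorem 2. The quantity neglected in [2] is

$$\mathbf b_t=\sum_k\alpha_k\nabla F_k(\mathbf w_t^k)-\nabla F(\bar{\mathbf w}_t).$$

It vanishes, for instance, when the losses are quadratics with a common Hessian. The next result is [2, Theorem 3] with its two unstated hypotheses made explicit.

**Corollary 3.** *Suppose that (2) holds and $\mathbf b_t=\mathbf 0$ for $0\le t\le T$. If $\beta_1>\beta_0\mu+1$, suppose also that $\nu\ge\beta_1\Delta_0$. Then (1) holds. This remains true if $\sum_k\alpha_k^2\sigma_k^2$ is deleted from $C_t$.*

*Proof:* See Appendix-C. ∎

When the rounds have bounded length, the original inequality can fail at only finitely many steps, even if $\mathbf b_t\ne\mathbf 0$.

**Proposition 4.** *Suppose that all $S_r\le S$, that $\sigma_{u,t}^2\le N\sigma_{z,t}^2$ as in (4), and that (2) holds for all $t$. Then (1) holds for all sufficiently large $T$. It holds for every $T$ if, in addition, the initial models coincide, $\nu\ge\beta_1\Delta_0$, and*

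$$\eta_0\le\eta_*:=\frac{\mu}{16L^2(S+\sqrt N)^2}.$$

*Proof:* See Appendix-D. ∎

## IV. Counterexamples

Each example below satisfies Assumptions 1–4 and (2), but violates (1). Each also shows that Theorem 2 becomes false if the corresponding correction alone is undone. Throughout, $W=1$, $\mu=1$, $\beta_0=2$, the weights $\alpha_k$ are equal, and the gradients are exact.

### A. Initial condition

Take $N=1$, $F(w)=w^2/2$, perfect links, $w_0=1$ and $\beta_1=10$. Then $L=G=1$ and $\sigma_1=0$ are admissible, so (2) allows $\nu=4$. However, $w_1=0.8$ and $F(w_1)-F^*=0.32$, whereas the right side of (1) is $2/11$.

### B. Local steps

Take $N=2$, perfect links, rounds of length $S\ge3$, $\beta_1=2$, and

$$F_1(w)=\tfrac12(w-2)^2,\qquad F_2(w)=(w+1)^2.$$

Then $L=2$ and $F(w)-F^*=\frac34w^2$. Start both users at $w^*=0$.

During the first round, user 1 visits $0,2,2,\ldots$ and user 2 visits $0,-2,-\frac23,-1,-1,\ldots$. Hence $\bar w_S=\frac12$ and $F(\bar w_S)-F^*=\frac3{16}$.

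For $t\ge2$, each local update is a convex combination of the current model and the local minimizer. All models therefore stay in $[-2,2]$, and $G=6$ is admissible. With $\sigma_k^2=2$, condition (2) allows $\nu=148$. For $T=S=1000$, the right side of (1) is $148/1002<3/16$. In general, a valid $\nu$ must be at least $3(S+2)/16$, so no constant independent of $S$ can work.

This example also satisfies the two inequalities that [2] lists as consequences of its Assumptions 3 and 4. Indeed, $b_t^2=(w_t^1-w_t^2)^2/16\le1=\sum_k\alpha_k^2\sigma_k^2$ and $F'(\bar w_t)^2\le9\le G^2\sum_k\alpha_k^2$. Adopting them as hypotheses would therefore not save the statement.

### C. Downlink noise

Let all users have the same loss $F$, given by

$$F'(w)=w+\phi(w),\qquad\phi(w)=\min\{\max\{w,0\},1\}.$$

Then $L=2$ and $w^*=0$. Fix $T\ge2$, and take $N=(T+2)^2$, $\beta_1=2$, $S_r=1$ and $w_0^k=0$. Let the $z_t^k$ be independent standard Gaussians for $1\le t\le T$, and zero afterwards. Then $\sigma_{z,t+1}^2\le\eta_t^2$ for all $t$.

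By (3), $w_t^k=-p_t+\gamma_t+z_t^k$, where $p_0=\gamma_0=0$ and

$$p_{t+1}=(1-\eta_t)p_t+\frac{\eta_t}N\sum_k\phi(w_t^k),\qquad\gamma_{t+1}=(1-\eta_t)(\gamma_t+\bar z_t).$$

Here $p_t\in[0,1]$. The variable $\gamma_t+z_t^k$ is a centered Gaussian with variance at most $2$, and at least $1$ when $1\le t\le T$. Since $|F'(w)|\le2|w|$, we may take $G=5>2(1+\sqrt2)$. With $\sigma_k=0$, condition (2) allows $\nu=104$.

Let $q>0$ be the probability that a standard Gaussian exceeds $2$. Then $\mathbb E\phi(w_t^k)\ge q$ for $1\le t\le T$. Since $\eta_1=\frac23$, induction from $t=2$ gives $\mathbb Ep_T\ge\frac23q$. Consequently,

$$\mathbb EF(\bar w_T)-F^*\ge\tfrac12(\mathbb E\bar w_T)^2=\tfrac12(\mathbb Ep_T)^2\ge\tfrac29q^2.$$

This exceeds $104/(T+2)$ when $T$ is chosen large enough.

## V. Conclusion

For smooth, strongly convex losses with gradients bounded in mean square, following the users' own errors reduces noisy federated averaging to the scalar recursion of ordinary SGD. This proves a corrected form of [2, Theorem 3] for its full range of learning rates and for arbitrary deterministic round lengths. The uncorrected statement is false, but its constant is valid under the hypotheses of Corollary 3 or Proposition 4.

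## Appendices

### A. Proof of Lemma 1

Put $\mathbf x_t^k=\mathbf w_t^k-\mathbf w^*$ and $\mathbf c_k=\nabla F_k(\mathbf w^*)$. Then

$$\begin{aligned}
U_{t+1}-W\sigma_{u,t+1}^2
&\overset{(a)}{\le}\sum_k\alpha_k\mathbb E\|\mathbf x_t^k-\eta_t\mathbf g_t^k\|^2\\
&\overset{(b)}{\le}U_t+\eta_t^2G^2-2\eta_t\sum_k\alpha_k\mathbb E\langle\nabla F_k(\mathbf w_t^k),\mathbf x_t^k\rangle\\
&\overset{(c)}{\le}(1-2\mu\eta_t)U_t+\eta_t^2G^2-2\eta_t\sum_k\alpha_k\langle\mathbf c_k,\mathbb E\mathbf x_t^k\rangle.
\end{aligned}$$

Step (a) holds because averaging cannot increase the weighted sum of squared distances, and zero-mean noise adds only its variance. Step (b) uses unbiasedness and Assumption 4. Step (c) is strong convexity in the form $\langle\nabla F_k(\mathbf w_t^k)-\mathbf c_k,\mathbf x_t^k\rangle\ge\mu\|\mathbf x_t^k\|^2$.

In the last sum, substitute

$$\mathbb E\mathbf x_t^k=\mathbb E\mathbf x_{\tau_t}^k-\sum_{s=\tau_t}^{t-1}\eta_s\,\mathbb E\mathbf g_s^k.$$

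The first term is the same for all $k$, so it contributes nothing, because $\sum_k\alpha_k\mathbf c_k=\nabla F(\mathbf w^*)=\mathbf 0$. The second has norm at most $Gh_t$. Hence the sum is at least $-\zeta Gh_t$. ∎

### B. Proof of Theorem 2

Write $a=\beta_0\mu>1$ and $n=t+\beta_1$. For $t\le T$, Lemma 1 and (5) give

$$0\le U_{t+1}\le\Bigl(1-\frac{2a}n\Bigr)U_t+\frac{(a-1)\nu}{n^2}.\tag{6}$$

We show that $U_t\le\nu/n$ for all $t\le T$.

If $n\le a+1$, the outer inequality in (6) already gives $(a-1)U_t\le(2a-n)U_t\le(a-1)\nu/n$. If no index has $n\le a+1$, the claim at $t=0$ is the hypothesis $\nu\ge\beta_1U_0$.

Every remaining index is the successor of one with $n>a$, where induction gives

$$U_{t+1}\le\Bigl(1-\frac an\Bigr)\frac\nu n+\frac{(a-1)\nu}{n^2}=\frac{(n-1)\nu}{n^2}\le\frac\nu{n+1}.$$

Finally, Assumption 1 and $\nabla F(\mathbf w^*)=\mathbf 0$ give $\mathbb EF(\bar{\mathbf w}_T)-F^*\le\frac L2\Delta_T\le\frac L2U_T$. ∎

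### C. Proof of Corollary 3

Averaging (3) gives

$$\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t-\eta_t\bar{\mathbf g}_t+\bar{\mathbf z}_{t+1}.\tag{7}$$

Here $\bar{\mathbf g}_t$ has conditional mean $\nabla F(\bar{\mathbf w}_t)+\mathbf b_t$, and $\mathbb E\|\bar{\mathbf g}_t\|^2\le G^2$ by convexity. When $\mathbf b_t=\mathbf 0$, this is the algorithm of Section II for one user with loss $F$. For that user, $\zeta=0$ and $B_t=G^2+W\sigma_{z,t+1}^2/\eta_t^2\le C_t$, so Theorem 2 applies. ∎

### D. Proof of Proposition 4

As in [3] and [5], we treat the drift as a perturbation. Keep $a$ and $n$ from Appendix-B. Put $M=S+\sqrt N$ and $K=(a-1)\nu/\beta_0^2$, so that $C_t\le K$ for all $t$.

Call $t$ *admissible* if $\eta_t\le\eta_*$ and, in addition, either $t\ge S_1$ or the initial models coincide. All large $t$ are admissible. For admissible $t$ we have $n\ge16aM^2\ge2S$, and hence $\eta_s\le2\eta_t$ whenever $s\ge\max\{t-S,0\}$.

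Let $\mathbf u=\bar{\mathbf v}_{\tau_t}$, or the common initial model if $\tau_t=0$. Then

$$\mathbf w_t^k-\mathbf u=\mathbf z_{\tau_t}^k-\sum_{s=\tau_t}^{t-1}\eta_s\mathbf g_s^k,\qquad W\sigma_{u,\tau_t}^2\le4NK\eta_t^2,\qquad Gh_t\le2S\sqrt K\,\eta_t.$$

The weighted mean minimizes the weighted squared distance, so Minkowski's inequality gives

$$\sum_k\alpha_k\mathbb E\|\mathbf w_t^k-\bar{\mathbf w}_t\|^2\le\sum_k\alpha_k\mathbb E\|\mathbf w_t^k-\mathbf u\|^2\le4M^2K\eta_t^2.$$

A convex function satisfying Assumption 1 has an $L$-Lipschitz gradient [15, Theorem 2.1.5]. Therefore $\mathbb E\|\mathbf b_t\|^2\le4L^2M^2K\eta_t^2$. Expanding the square in (7), and using strong convexity and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\Delta_{t+1}&\le(1-2\mu\eta_t)\Delta_t+\eta_t^2K+4LM\eta_t^2\sqrt{K\Delta_t}\\&\le\bigl(1-\tfrac32\mu\eta_t\bigr)\Delta_t+\tfrac32\eta_t^2K.\end{aligned}$$

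The second line uses $4LM\sqrt{K\Delta_t}\le K/2+8L^2M^2\Delta_t$ and $\eta_t\le\eta_*$.

Put $y_t=\Delta_t-\nu/n$. Since $1/(n+1)\ge(n-1)/n^2$,

$$y_{t+1}\le\Bigl(1-\frac{3a}{2n}\Bigr)y_t-\frac{\nu}{2n^2}.$$

The coefficient of $y_t$ is positive. So once $y_t\le0$ at an admissible time, this persists, and (1) follows from smoothness. Under the additional hypotheses, it happens at $t=0$.

In general, suppose that $y_t>0$ at every admissible time. Then $ny_{t+1}\le(n-1)y_t-\nu/(2n)$ for all large $t$. Since $\nu>0$ and the harmonic series diverges, $(n-1)y_t\to-\infty$, a contradiction. ∎
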